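# The Exact Limit of Decaying Rate with Respect to Frequency in Nonlinear Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks learn high frequencies slowly. In the linear frequency principle model, frequency $k$ is learned in time of order $|k|^\alpha$, and the critical value of $\alpha$ is the input dimension $d$. Does such a limit survive when training is nonlinear? We answer this question for exact gradient flow on an arbitrary model that is analytic in its parameters and starts from zero output. Every fixed finite model obeys the limit $\alpha>d$. Among normalized models with $K^p$ parameters, $0<p\le d$, the best possible time for learning the frequencies up to $K$ is $K^{\alpha^*(p)}$, up to logarithmic factors, where
$$\alpha^*(p)=\max_{j=1,2,\dots}\ \frac{j}{j+1}\,(d-jp).$$
We prove the lower bound and construct a model that attains it. With no restriction on size, the limit is logarithmic, and it is reached by a model that interpolates finite data by regular functions. The high-frequency curse is therefore intrinsic to this kind of nonlinear training, with a strength determined by the number of parameters.

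## 1 Introduction

Gradient descent fits the smooth part of a target long before the oscillatory part. This behavior is known as the frequency principle (F-Principle) or spectral bias (Xu et al., 2020; Rahaman et al., 2019). It helps to explain why deep neural networks (DNNs) generalize, and it is an obstacle to using them on oscillatory problems. Many architectures have been designed to weaken it (Liu et al., 2020; Tancik et al., 2020).

How far can it be weakened? Luo et al. (2022) answered this for the linear frequency principle (LFP) model, where frequency $k$ is learned in time of order $|k|^\alpha$. They proved that the associated interpolation problem has a solution for $\alpha>d$. It has none for $\alpha<d$, because interpolants can collapse to spikes at the data points. They interpreted this as a limit on the speed of learning high frequencies, and noted that the connection to nonlinear DNNs was only qualitative. The gap matters, since a nonlinear model can change its tangent kernel and amplify a weak signal exponentially.

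In this work we determine the limit for nonlinear training. We allow any architecture and any fixed preprocessing of the input, and keep two features of the LFP model. The initial output is zero, and the output at each input point has controlled derivatives in the parameters. We find three regimes.

| Number of parameters | Limit on the learning times $T_k$ | Result |
|---|---|---|
| fixed and finite | $\sum_k 1/T_k<\infty$, so $\alpha>d$ | Theorem 1 |
| $K^p$, for frequencies up to $K$ | $K^{\alpha^*(p)}$, sharp up to logarithms | Theorems 2 and 3 |
| unlimited | $\sum_k e^{-CT_k}<\infty$, sharp up to constants | Theorem 4 |

The exponent $\alpha^*$ has infinitely many linear pieces. It tends to $d$ as $p\to0$ and vanishes at $p=d$. A linear model cannot beat the exponent $d$ at any size, so $d-\alpha^*(p)$ is exactly what nonlinearity can gain.

The mechanism is a balance between loss and distance. If the loss can decrease by only $E$, gradient flow needs time $r^2/E$ to travel a distance $r$. With $P$ parameters and $N$ possible frequencies, the Taylor terms of degree at most $j$ offer a decrease of about $E=P^j/N$ for a typical frequency. Terms of degree $j+1$ take over only at distance $E^{1/(2j+2)}$, and reaching that distance costs time $E^{-j/(j+1)}$. Our construction shows that these barriers are the only obstruction.

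Section 2 discusses earlier work and Section 3 fixes notation. Section 4 formulates the problem, and Section 5 identifies its critical exponent. Section 6 shows what happens when each assumption is removed, and Section 7 concludes. Proofs are in the appendices.

## 2 Related Works

Precise frequency-dependent rates are known in the kernel regime (Basri et al., 2019; Bietti and Bach, 2021). Wang and Gu (2026) study learning times for linear approximation classes. For general DNNs, Luo et al. (2021) bound the high-frequency part of the training dynamics through the regularity of the activation. These results do not identify the fastest rate that a nonlinear model can achieve.

A second line of work proves that large orthogonal families are hard for gradient methods when the gradients are noisy or inexact (Shalev-Shwartz et al., 2017; Shamir, 2018; Abbe and Sandon, 2020; Singh et al., 2026). Closest to our setting, Malach et al. (2021) show that learning from zero output with approximate gradients requires the tangent kernel to have an advantage over the null predictor. With sufficiently precise gradients, specially designed models can instead simulate general learning algorithms (Abbe et al., 2021). Our lower bound holds for exact gradients and has the optimal exponent.

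Several tools come from elsewhere. The inequality between distance and loss was used for neural networks by Wojtowytsch and E (2020) and Boix-Adserà and Littwin (2023). Dimension counting is standard for linear methods (Kamath et al., 2020). The ideal in Theorem 1 is a Bautin ideal (see Françoise and Yomdin, 1997), and the division estimate goes back to Cartan (1944). Our construction combines a digit-by-digit frequency search, in the spirit of Kushilevitz and Mansour (1993), with randomly signed sparse polynomials (Dixon, 1976; Galicer et al., 2018) and the conservation laws of homogeneous models (Du et al., 2018). Theorem 4(ii) adapts known solutions for linear networks (Saxe et al., 2014; Woodworth et al., 2020).

## 3 Notations

Let $\mu$ be a probability measure on the input space. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. The targets $e_k$ form a real orthonormal family.

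The main example is the uniform measure on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with the Fourier modes
$$e_k(x)=\cos(2\pi k\cdot x)+\sin(2\pi k\cdot x),\qquad k\in\mathbb Z^d.$$
There are $N=(2K+1)^d$ modes with $|k|_\infty\le K$. Our constructions use these modes, while our lower bounds hold for every orthonormal family. In particular, the lower bounds apply to the training loss on a regular grid with more than $2K$ points per axis.

A model is a function $h(x,\theta)$, with $\theta\in\mathbb R^P$, together with an initial point $\theta_0$. Neither depends on the target. For the target $e_k$, training is the gradient flow
$$\dot\theta=-\nabla L_k(\theta),\qquad L_k(\theta)=\tfrac12\|h(\cdot,\theta)-e_k\|^2,\qquad\theta(0)=\theta_0 .$$
The *learning time* is
$$T_k=\inf\{t:\|h(\cdot,\theta(t))-e_k\|^2\le\tfrac12\}\in[0,\infty].$$

We use $|\cdot|$ for Euclidean norms, and $|\cdot|_{\rm op}$ and $|\cdot|_F$ for the operator and Frobenius norms of multilinear forms. Finally, $\langle k\rangle=(1+|k|^2)^{1/2}$.

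## 4 Learning-time Problem for Nonlinear Models

### 4.1 Motivation: A Sum Rule in the Linear Model

On the torus, the LFP model can be written as
$$h(x,\theta)=\sum_k\langle k\rangle^{-\alpha/2}\theta_ke_k(x),\qquad\theta_0=0.$$
Its learning times are $T_k=\frac{\ln2}{2}\langle k\rangle^\alpha$. Moreover, $|\nabla_\theta h(x,\theta)|^2=\sum_k\langle k\rangle^{-\alpha}$ at every $x$. Thus $\alpha>d$ says precisely that the output at a point has a finite gradient. It is also equivalent to $\sum_k1/T_k<\infty$.

The same sum rule holds for every linear model with zero initial output. If $\Theta$ is its kernel operator, Jensen's inequality bounds the squared error from below by $\exp(-2t\langle e_k,\Theta e_k\rangle)$. Hence
$$\sum_k\frac1{T_k}\le\frac2{\ln2}\operatorname{tr}\Theta\le\frac2{\ln 2}\sup_x|\nabla_\theta h|^2.\tag{1}$$
The left side makes sense for nonlinear models as well.

### 4.2 Nonlinear Formulation

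**Definition 1.** A model is *$R$-regular* if
$$|\nabla_\theta^ih(x,\theta)|_{\rm op}\le i!\,R^{-i}\qquad\text{for all }i\ge1,\text{ all }x,\text{ and }|\theta-\theta_0|\le R.\tag{2}$$
It is *unbiased* if $h(\cdot,\theta_0)=0$.

The LFP model is regular for some $R$ exactly when $\alpha>d$. Condition (2) requires no smoothness in $x$ and says nothing outside the ball. Zero initial output is obtained by a zero last layer, or by the antisymmetrical initialization (ASI) of Zhang et al. (2020), which subtracts two identically initialized copies of a network. Luo et al. (2022) also use ASI.

The radius $R$ fixes the unit of time. The substitution $\theta=\theta_0+R\theta'$ gives a $1$-regular model whose learning times are $T_k/R^2$.

**Proposition 1 (standard networks).** *Consider a fully connected network with $L$ hidden layers, activation $\tanh$ or $\sin$, and width at most $w$. Its input may be any fixed feature vector $\Phi(x)$ with $|\Phi(x)|\le\sqrt w$. Suppose that all initial weight matrices after the first have operator norm at most $A$, where $A\ge1$. Then the network and its ASI version are $R$-regular with $R^{-1}=12\sqrt w\,(2A)^{L+1}$.*

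The first layer may be arbitrarily large, so multiscale inputs and Fourier features are included.

**Problem 1.** Given $p,\alpha>0$, find for every large $K$ an unbiased $1$-regular model with at most $K^p$ parameters such that $T_k\le K^\alpha$ for all $|k|_\infty\le K$.

## 5 The Critical Decaying Rate

We begin with a single model and infinitely many targets.

**Theorem 1 (sum rule).** *Every unbiased model with finitely many parameters that is $R$-regular for some $R>0$ satisfies*
$$\sum_k\frac1{T_k}<\infty.$$
*In particular, $T_k=O(\langle k\rangle^\alpha)$ on $\mathbb Z^d$ is possible only if $\alpha>d$.*

Unlike in (1), the sum can grow with the size of the model. To describe this growth, define for $2\le P\le N$ and $0<p\le d$
$$\mathcal T(N,P)=\max_{j\ge1}\Big(\frac N{P^j}\Big)^{\frac j{j+1}},\qquad\alpha^*(p)=\max_{j\ge1}\frac j{j+1}(d-jp),$$
where $j$ is an integer. Put $\alpha^*(p)=0$ for $p>d$. The first pieces are as follows.

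| $p$ | $[d/5,\,d]$ | $[d/11,\,d/5]$ | $[d/19,\,d/11]$ |
|---|---|---|---|
| $\alpha^*(p)$ | $\frac12(d-p)$ | $\frac23(d-2p)$ | $\frac34(d-3p)$ |

The choices $j=\lfloor\sqrt{\ln N/\ln P}\rfloor$ and $j=\lfloor\sqrt{d/p}\rfloor$ give
$$\mathcal T(N,P)\ge Ne^{-2\sqrt{\ln N\ln P}},\qquad\alpha^*(p)\ge d-2\sqrt{pd}.\tag{3}$$

### 5.1 Subcritical Case: $\alpha<\alpha^*(p)$

**Theorem 2 (non-existence).** *Let $2\le P\le N$. For any $N$ orthonormal targets and any unbiased $R$-regular model with at most $P$ parameters,*
$$\frac1N\sum_k\frac1{T_k}\le\frac{18}{R^2\,\mathcal T(N,P)}.$$
*Hence at least half of the targets have $T_k\ge R^2\mathcal T(N,P)/36$. Problem 1 has no solution for $\alpha<\alpha^*(p)$.*

**Remark 1.** Theorem 2 also holds for gradient descent with step size $\eta\le R^2/8$, with both numerical constants doubled. In that case $T_k$ is $\eta$ times the number of steps.

**Remark 2.** Take a network from Proposition 1 with fixed $L$ and $A$ and at most $K^p$ parameters. From zero output, half of the frequencies up to $K$ need time at least $cK^{d-2\sqrt{pd}-p}$. This is an obstruction to training rather than approximation, since one sine neuron represents any $e_k$.

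**Remark 3.** The targets may also be the $2^d$ parities on $\{\pm1\}^d$. If $P$ and $1/R$ are polynomial in $d$, then (3) shows that half of them need time $2^{d-O(\sqrt{d\log d})}$, even with exact gradients.

### 5.2 Supercritical Case: $\alpha>\alpha^*(p)$

**Theorem 3 (existence).** *Fix $d$ and $\beta\in(0,1]$. There is a constant $C$ such that, for all large $K$ and all $N^\beta\le P\le N$, some unbiased $1$-regular model with at most $P$ parameters satisfies*
$$T_k\le\mathcal T(N,P)(\log N)^C\qquad\text{for every }|k|_\infty\le K.$$
*By the time on the right side, its squared error is at most $C/\log N$. The model is a polynomial in $\theta$ of degree at most $C$, and (2) holds around every point of these trajectories. Hence Problem 1 has a solution for $\alpha>\alpha^*(p)$.*

The model locates the unknown frequency in stages. Each stage halves the set of candidates, which doubles the available decrease of the loss. The parameters that grow in one stage serve as gates for the next ones.

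**Remark 4.** In both theorems, $P$ counts trainable parameters. The fixed part of the model is unrestricted, and in our construction it has about $N$ coefficients, up to logarithmic factors.

## 6 The Role of the Assumptions

### 6.1 Unlimited Size

**Theorem 4 (logarithmic limit).** *Allow the parameters to lie in $\ell^2$.*

*(i) Every unbiased $1$-regular model satisfies $\sum_k2^{-12T_k}\le64$.*

*(ii) Let $\sigma_k>0$ and $\sum_{k\in\mathbb Z^d}\sigma_k^2\le1$. The model*
$$h=\sum_kz_kv_ke_k,\qquad z_k(0)=\sigma_k,\quad v_k(0)=0,$$
*is unbiased and $\frac14$-regular, with $T_k\le\ln(3/\sigma_k^2)$. When trained by gradient flow with the square loss on finitely many distinct points, it converges uniformly to an interpolant with Fourier coefficients $O(\sigma_k^2)$.*

Choose $\sigma_k^2$ proportional to $\langle k\rangle^{-s}$ with $s$ large. Then one model learns frequency $k$ in time $O(1+\log\langle k\rangle)$, while its interpolants have any prescribed finite smoothness. Outside the linear regime, fast learning of high frequencies does not force trivial interpolation.

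### 6.2 Finite Smoothness

Let $m\ge2$ be an integer. Call a model *regular of order $m$* if (2) holds with $R=1$ for $i<m$, and $\nabla_\theta^{m-1}h$ is $m!$-Lipschitz on that ball.

**Proposition 2 (finite smoothness).** *If $P\ge2$ and $P^{m-1}\le N$, every unbiased model that is regular of order $m$ satisfies*
$$\frac1N\sum_k\frac1{T_k}\le17\Big(\frac{P^{m-1}}N\Big)^{1-2/m}.$$
*Conversely, for large $K$ there is such a model with $O(\log N)$ parameters and $T_k\le N^{1-2/m}(\log N)^C$ for all $|k|_\infty\le K$.*

As $p\to0$, the critical exponent in this class therefore tends to $(1-2/m)d$. It is already zero for $m=2$, so a Lipschitz gradient alone gives no power-law limit.

### 6.3 Non-zero Initial Output

**Proposition 3 (non-zero initial output).** *There is an absolute constant $R>0$ such that, for large $K$, some $R$-regular model with $O(\log N)$ parameters and non-zero initial output has $T_k=O(\log^2N)$ for all $|k|_\infty\le K$.*

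Here the decrease of the loss obtained by removing the initial output pays for the search.

## 7 Conclusion

The limit $\alpha>d$ of the LFP model holds for every finite regular model trained from zero output, without linearization. When the model grows with the frequency range, the limit becomes $\alpha^*(p)$, and this exponent is attained. No fixed preprocessing of the input can improve it. In particular, training in time $K^{o(1)}$ requires $K^{d-o(1)}$ trainable parameters, essentially one per frequency.

Our results concern gradient flow and, for Theorem 2, gradient descent with a stable step size. They do not cover stochastic or adaptive methods. They also do not cover ReLU networks, for which Proposition 2 suggests that a lower bound must use more about the architecture or initialization than its smoothness.

## References

- E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.
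- E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS, 2020.
- S. Banach. Über homogene Polynome in $(L^2)$. Studia Math., 1938.
- R. Basri, D. Jacobs, Y. Kasten, S. Kritchman. The convergence rate of neural networks for learned functions of different frequencies. NeurIPS, 2019.
- A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
- E. Boix-Adserà, E. Littwin. Tight conditions for when the NTK approximation is valid. TMLR, 2023.
- H. Cartan. Idéaux de fonctions analytiques de $n$ variables complexes. Ann. Sci. École Norm. Sup., 1944.
- P. G. Dixon. The von Neumann inequality for polynomials of degree greater than two. J. London Math. Soc., 1976.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
- J.-P. Françoise, Y. Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. J. Funct. Anal., 1997.
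- D. Galicer, S. Muro, P. Sevilla-Peris. Asymptotic estimates on the von Neumann inequality for homogeneous polynomials. J. Reine Angew. Math., 2018.
- P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.
- E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. SIAM J. Comput., 1993.
- Z. Liu, W. Cai, Z.-Q. J. Xu. Multi-scale deep neural network (MscaleDNN) for solving Poisson–Boltzmann equation in complex domains. Commun. Comput. Phys., 2020.
- T. Luo, Z. Ma, Z. Wang, Z.-Q. J. Xu, Y. Zhang. An upper limit of decaying rate with respect to frequency in linear frequency principle model. MSML, 2022. arXiv:2105.11675.
- T. Luo, Z. Ma, Z.-Q. J. Xu, Y. Zhang. Theory of the frequency principle for general deep neural networks. CSIAM Trans. Appl. Math., 2021.
- E. Malach, P. Kamath, E. Abbe, N. Srebro. Quantifying the benefit of using differentiable learning over tangent kernels. ICML, 2021.
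- N. Rahaman et al. On the spectral bias of neural networks. ICML, 2019.
- A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.
- S. Shalev-Shwartz, O. Shamir, S. Shammah. Failures of gradient-based deep learning. ICML, 2017.
- O. Shamir. Distribution-specific hardness of learning neural networks. JMLR, 2018.
- R. Singh, M. De Llanza, C. L. Buckley. Representation complexity along learning trajectories: trading width for precision and time. arXiv:2610.39027, 2026.
- M. Tancik et al. Fourier features let networks learn high frequency functions in low dimensional domains. NeurIPS, 2020.
- Y. Wang, Y. Gu. General frequency principle for linear approximation classes. arXiv:2610.41179, 2026.
- S. Wojtowytsch, W. E. Can shallow neural networks beat the curse of dimensionality? A mean field training perspective. IEEE Trans. Artif. Intell., 2020.
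- B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.
- Z.-Q. J. Xu, Y. Zhang, T. Luo, Y. Xiao, Z. Ma. Frequency principle: Fourier analysis sheds light on deep neural networks. Commun. Comput. Phys., 2020.
- Y. Zhang, Z.-Q. J. Xu, T. Luo, Z. Ma. A type of generalization error induced by initialization in deep neural networks. MSML, 2020.

## Appendix A. Lemmas 1 and 2

In all lower bounds we rescale so that $R=1$ and $\theta_0=0$. For an unbiased model, the decrease of the loss is
$$G_k(\theta)=L_k(0)-L_k(\theta)=\langle h,e_k\rangle-\tfrac12\|h\|^2.$$

**Lemma 1.** *Let $0<r\le1/4$. If $T_k<\infty$, the trajectory reaches $|\theta|=r$ before time $T_k$. In all cases,*
$$\frac1{T_k}\le\frac1{r^2}\sup_{|\theta|\le r}G_k(\theta).$$

*Proof.* In the ball $|\theta|\le r$ we have $\|h\|\le1/4$, so the squared error is at least $9/16$. This proves the first claim. Along the flow, $\frac d{dt}G_k=|\dot\theta|^2$, so $G_k\ge0$. By Cauchy–Schwarz, for $s\le t$,
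$$|\theta(t)-\theta(s)|^2\le(t-s)\int_s^t|\dot\theta|^2\le(t-s)\,G_k(\theta(t)).\tag{4}$$
Take $s=0$, and let $t$ be the first time at which $|\theta|=r$. ∎

For Remark 1, note that $|\nabla L_k|\le3/2$ and $|\nabla^2L_k|_{\rm op}\le4$ on $|\theta|\le1/2$. A gradient step of size $s\le1/8$ from the ball of radius $1/4$ stays in this region and decreases the loss by at least $\frac s2|\nabla L_k|^2$. Apply this to each step, cutting the last one where it meets $|\theta|=r$. Cauchy–Schwarz gives Lemma 1 with an extra factor $2$.

Let $A_i(x)=\nabla_\theta^ih(x,0)/i!$. By (2) and Taylor's theorem,
$$h(x,\theta)=\sum_{i\ge1}A_i(x)[\theta,\dots,\theta]\qquad(|\theta|<1),$$
uniformly in $x$. Inner products with $A_i$ are taken entry by entry.

**Lemma 2.** *Let $\Pi$ be an orthogonal projection in $L^2(\mu)$, and put $a_{ik}=|\langle A_i,(I-\Pi)e_k\rangle|_F$. Then $\sum_ka_{ik}^2\le P^{i-1}$.*

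*Proof.* Fixing $i-1$ indices of $A_i(x)$ leaves a vector of length at most $1$. Hence $|A_i(x)|_F^2\le P^{i-1}$. Apply Bessel's inequality to each entry of $(I-\Pi)A_i$ and sum over the entries. ∎

## Appendix B. Proof of Proposition 1

Suppose that $h(x,\cdot)$ is holomorphic on the complex ball of radius $r$ around $\theta_0$, and that $|h(x,\theta)-h(x,\theta_0)|\le B$ there, with $B\ge1$. Cauchy's estimate bounds the $i$-th derivative in any real unit direction by $i!\,B(2/r)^i$ on the ball of radius $r/2$. The norm of a symmetric multilinear form on a Hilbert space equals its supremum on the diagonal (Banach, 1938). Thus the model is $r/(2B)$-regular.

Both activations, and their derivatives, are holomorphic and bounded by $2$ on $|\operatorname{Im}z|\le1/2$. Perturb the parameters by a complex vector of length at most $r$. Let $\delta_l$ be the length of the resulting change in the $l$-th preactivation, counting the output as layer $L+1$. As long as the earlier changes are at most $1/2$,
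$$\delta_1\le3\sqrt w\,r,\qquad\delta_l\le2A\,\delta_{l-1}+3\sqrt w\,r.$$
Hence $\delta_l\le3\sqrt w\,r(2A)^l$. For $r^{-1}=6\sqrt w(2A)^{L+1}$, induction gives $\delta_l\le1/2$ for all $l$. We may therefore take $B=1$, both for one network and for the difference of two copies. ∎

## Appendix C. Proof of Theorem 1

1\. Let $U$ be the open ball in $\mathbb C^P$ of radius $r_0=1/(4\sqrt P)$. The Taylor series of $f_k(\theta)=\langle h(\cdot,\theta),e_k\rangle$ extends it holomorphically to $U$. Write $\|f\|_U=\sup_U|f|$. Lemma 2 with $\Pi=0$ and Minkowski's inequality give
$$\Big(\sum_k\|f_k\|_U^2\Big)^{1/2}\le\sum_{i\ge1}r_0^iP^{(i-1)/2}<\infty.\tag{5}$$

2\. The ring of convergent power series at $0$ is a Noetherian local ring. Denote its maximal ideal by $\mathfrak m$. The ideal $\mathcal I$ generated by all the $f_k$ is therefore generated by a finite subfamily $\{f_k:k\in F\}$.

Let $X$ be the space of bounded holomorphic functions on $U$ whose germ at $0$ lies in $\mathcal I$. Krull's intersection theorem gives $\mathcal I=\bigcap_n(\mathcal I+\mathfrak m^n)$. Membership in $\mathcal I+\mathfrak m^n$ is a set of linear conditions on finitely many Taylor coefficients. Hence $X$ is closed under uniform limits and is a Banach space.

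3\. Define
$$X_n=\Big\{f\in X:\ |f(\theta)|\le n\sum_{k\in F}|f_k(\theta)|\ \text{ for all }\theta\in U\text{ with }|\theta|\le1/n\Big\}.$$
These sets are closed, convex and symmetric, and their union is $X$. By Baire's theorem, one of them contains a ball around $0$.

For real $\theta$ we also have $|f_k(\theta)|\le\|h(\cdot,\theta)\|$. So there are $C$ and $r\in(0,r_0)$, independent of $k$, such that
$$|f_k(\theta)|\le C\|f_k\|_U\,\|h(\cdot,\theta)\|\qquad\text{for real }|\theta|\le r.$$

4\. On this ball, $G_k\le C\|f_k\|_U\|h\|-\frac12\|h\|^2\le\frac12C^2\|f_k\|_U^2$. Lemma 1 and (5) finish the proof. ∎

## Appendix D. Proof of Theorem 2

1\. Fix $j\ge0$. Let $V$ be the span in $L^2(\mu)$ of all entries of $A_1,\dots,A_j$, and let $\Pi$ be the projection onto $V$. Then $\dim V\le2P^j$, and $V=\{0\}$ if $j=0$. For $|\theta|\le r<1$,
$$G_k(\theta)=\Big(\langle h,\Pi e_k\rangle-\tfrac12\|h\|^2\Big)+\langle h,(I-\Pi)e_k\rangle\le\tfrac12\|\Pi e_k\|^2+\sum_{i>j}r^ia_{ik}.$$
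Bessel's inequality gives $\sum_k\|\Pi e_k\|^2\le\dim V$. Lemma 2 gives $N^{-1}\sum_ka_{ik}\le\sqrt{P^{i-1}/N}$. For $r\le1/(4\sqrt P)$ we sum the geometric series and apply Lemma 1:
$$\frac1N\sum_k\frac1{T_k}\le\frac1{r^2}\Big(\frac{\dim V}{2N}+2r^{j+1}\sqrt{P^j/N}\Big).\tag{6}$$

2\. Take $j=0$ and $r=1/(4\sqrt P)$. The right side of (6) is $8\sqrt{P/N}$. This proves the inequality when the maximum defining $\mathcal T$ is attained at $j=1$.

3\. Suppose instead that the maximum is attained at some $j\ge2$. Comparing the terms with indices $j$ and $j-1$ gives
$$N\ge P^{j^2+j-1}\ge P^{2j+1}.$$
Put $E=P^j/N$ and $r=\frac14E^{1/(2j+2)}$. Then $r\le1/(4\sqrt P)$, and the right side of (6) is at most
$$r^{-2}\big(E+2\cdot4^{-j-1}E\big)\le18E^{j/(j+1)}=18/\mathcal T(N,P).$$

4\. Markov's inequality gives the statement about half of the targets. For $p\le d$ and $P=\lfloor K^p\rfloor$ we have $\mathcal T(N,P)\ge K^{\alpha^*(p)}$, which gives the statement about Problem 1. ∎

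## Appendix E. Proof of Theorem 3

The following lemma keeps the model bounded at every input. We write $y[i]$ for a coordinate of a vector $y$.

**Lemma 3.** *Let $\iota_0,\dots,\iota_j$ be maps from a finite set $\mathcal A$ to a set of $q$ labels. Suppose that prescribing the values of any $j$ of these maps leaves at most $F$ elements of $\mathcal A$. Let $u_a$, $a\in\mathcal A$, be real trigonometric polynomials on $\mathbb T^d$ of degree at most $D$ in each variable, with $|u_a|\le B$. Then there are signs $\varepsilon_a$ such that, for all $x$ and all unit vectors $y_0,\dots,y_j\in\mathbb R^q$,*
$$\Big|\sum_a\varepsilon_au_a(x)\prod_{i=0}^jy_i[\iota_i(a)]\Big|\le C_{j,d}\,B\sqrt F\,\big(\log(2qD)\big)^{(j+2)/2}.$$

*Proof.* Call a unit vector *flat* if its non-zero entries have equal absolute values. Suppose that all $y_i$ are flat, and let $m$ be the largest size of their supports. Bound the squared entries of a vector with that support size by $1/m$, and sum over the other $j$ labels. This gives
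$$\sum_a\prod_iy_i[\iota_i(a)]^2\le F/m.$$
Choose the signs independently and uniformly. At a fixed $x$, Hoeffding's inequality shows that the sum in the statement exceeds $\lambda B\sqrt F$ in absolute value with probability at most $2e^{-\lambda^2m/2}$.

There are at most $(2q+1)^{m(j+1)}$ flat tuples with largest support size $m$. By Bernstein's inequality, the supremum over $x$ is at most twice the maximum over a regular grid of $(8dD)^d$ points. A union bound over $m$, the tuples and the grid therefore succeeds with $\lambda^2=C_{j,d}\log(2qD)$.

Finally, let $y^*_1\ge\dots\ge y^*_q$ be the absolute entries of any unit vector, and put $y^*_{q+1}=0$. The vector is a non-negative combination of flat vectors with total weight
$$\sum_m\sqrt m\,(y^*_m-y^*_{m+1})\le\sum_m\frac{y_m^*}{\sqrt m}\le\sqrt{1+\ln q}.$$
Multilinearity completes the proof. ∎

We now prove the theorem. Constants $c,C>0$ depend only on $d$ and $\beta$, and $N$ is large.

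**1. Orthogonal channels.** Let $n=\lceil\log_2N\rceil$, and let $M$ be a power of two in $[n^2,2n^2)$. Let $q=2^\ell$ be the largest power of two with $2Mq\le P$. Then $P/(4M)<q\le2^n/(2M)$ and $J:=\lceil n/\ell\rceil\le C$. Define
$$\bar T=\max_{1\le j\le J}(2^n/q^j)^{j/(j+1)}.$$
It satisfies
$$1\le\bar T\le(2^n/q)^{J/(J+1)},\qquad\bar T\le2(4M)^J\,\mathcal T(N,P).\tag{7}$$

Enlarge the target family to $M2^n$ Fourier modes with $|k|_\infty\le M2^n$. Label them $e_{a,i}$, where $a\in\mathbb F_2^n$ and $1\le i\le M$. Take an $M\times M$ Hadamard matrix $H$ and put
$$u_{s,a}=M^{-1/2}\sum_iH_{si}\,e_{a,i},\qquad1\le s\le M.$$
These functions are orthonormal and bounded by $\sqrt{2M}$. The spaces $U_s=\operatorname{span}_a u_{s,a}$ are mutually orthogonal. Each target $e_{a,i}$ is the sum of its projections $\pm M^{-1/2}u_{s,a}$ onto them.

**2. The stages.** For $1\le s\le M$ put
$$r_s^2=\min\{1,\ \bar Tq\,2^{s-1-n}\}.$$
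Thus $r_s\le r_{s+1}\le\sqrt2\,r_s$. Let $S$ be the number of indices with $r_s<1$. By (7), $r_1^2\le(2M)^{-1/(J+1)}$, so $S\ge J$ for large $N$. Also $\ell+s-1<n$ for $s\le S$, so $S\le n$. Define
$$w_s=\begin{cases}\ell+s-1,&s\le S,\\ J\ell,&s>S,\end{cases}\qquad j_s=\lfloor w_s/\ell\rfloor,\qquad I_s=\{s-j_s+1,\dots,s\}.$$
Then $1\le j_s\le\min(s,J)$.

Extend the bits of $a$ periodically to all integer positions. Its $t$-th *digit* is
$$D_t(a)=(a_{t\ell},a_{t\ell-1},\dots,a_{t\ell-\ell+1})\in\mathbb F_2^\ell.$$
The *window* of stage $s$ is $(a_{s\ell},a_{s\ell-1},\dots,a_{s\ell-w_s+1})$. It consists of the digits $D_t(a)$, $t\in I_s$, followed by a remainder of fewer than $\ell$ bits. Pad the remainder with zeros. The *checksum* $\Sigma_s(a)\in\mathbb F_2^\ell$ is the sum of these digits and the padded remainder.

We call these $j_s$ digits and the checksum the *labels* of stage $s$. They have two properties.

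(a) The labels and the window determine each other. Each window that occurs is shared by exactly $n_s$ strings $a$, where $n_s=2^{n-w_s}$ for $s\le S$ and $n_s=1$ for $s>S$.

(b) Prescribing any $j_s$ labels leaves at most $n_s\Delta_s$ strings, where $\Delta_s=2^{w_s-j_s\ell}$. Indeed, the remainder has $\Delta_s$ possible values, and each of them determines the missing label.

**3. The model.** The parameters are vectors $z_s,v_s\in\mathbb R^q$, $1\le s\le M$, with coordinates indexed by $\mathbb F_2^\ell$. Their total dimension is $2Mq\le P$. Put
$$b_s=(Mn_s)^{-1/2},\qquad c_s=b_s\,r_s^{-j_s-1}.$$
Define $h=\sum_sh_s$, where
$$h_s=\frac{c_s}{\sqrt{n_s}}\sum_a\varepsilon_{s,a}\;v_s[\Sigma_s(a)]\prod_{t\in I_s}z_t[D_t(a)]\;u_{s,a}.$$
The signs come from Lemma 3 with $F=n_s\Delta_s$. Initially $v_s=0$, and every coordinate of every $z_t$ equals $\tau=2^{-n}$. So the model is unbiased. The definitions give
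$$\frac{b_s^2}{r_s^2}\ge\frac1{M\bar T},\qquad q\tau^2\le2^{-n}r_s^2,\tag{8}$$
with equality in the first relation for $s\le S$.

We claim that $c_s^2\Delta_s\le1$. For $s>S$ this quantity equals $1/M$. For $s\le S$, write $j=j_s$. Then $r_s^2=\bar T\Delta_sq^j2^{-n}$, and
$$c_s^2\Delta_s=\frac{\Delta_s}{M\bar T\,r_s^{2j}}=\frac{\Delta_s^{1-j}\,(2^n/q^j)^j}{M\,\bar T^{j+1}}\le1.$$

By Lemma 3, each $h_s(x,\cdot)$ is a multilinear form of degree at most $J+1$ and norm at most $(\log N)^C$. Consequently, all derivatives of $h(x,\cdot)$ are bounded by $B_0=(\log N)^C$ on $|\theta|\le M$, after increasing $C$. Thus (2) holds with $R=1/B_0$ around every point with $|\theta|\le M-1$.

**4. The dynamics.** Fix a target $e=e_{a^*,i^*}$. Call the coordinates
$$\zeta_t=z_t[D_t(a^*)],\qquad\nu_s=v_s[\Sigma_s(a^*)]$$
*active*, and put $\pi_s=\prod_{t\in I_s}\zeta_t$. We may replace $v_s$ by $-v_s$, since this is an isometry fixing the initial point. So we may assume that $\langle h_s,e\rangle=c_sb_s\nu_s\pi_s$. By orthogonality, the loss is
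$$L=\frac12+\sum_s\Big(\frac{c_s^2}{2n_s}\sum_av_s[\Sigma_s(a)]^2\prod_{t\in I_s}z_t[D_t(a)]^2-c_sb_s\nu_s\pi_s\Big).$$

An inactive coordinate enters only through its square, with a non-negative coefficient. Its absolute value therefore cannot increase. Hence inactive coordinates of $v_s$ stay at $0$, and those of $z_t$ stay at most $\tau$ in absolute value. By (a), there is a quantity $Q_s$ such that
$$\|h_s\|^2=c_s^2Q_s\nu_s^2,\qquad\dot\nu_s=c_s\,(b_s\pi_s-c_sQ_s\nu_s),\qquad\pi_s^2\le Q_s\le\prod_{t\in I_s}|z_t|^2.\tag{9}$$

The loss is unchanged if $z_t$ is multiplied by a scalar and every $v_s$ with $t\in I_s$ is divided by it. The corresponding conservation law is
$$|z_t|^2=q\tau^2+\sum_{s:\,t\in I_s}\nu_s^2.$$
Together with the bound on inactive coordinates, it gives
$$\zeta_t^2\ge\tau^2+\sum_{s:\,t\in I_s}\nu_s^2,\qquad|z_t|^2\le\zeta_t^2+q\tau^2.\tag{10}$$
By continuity $\zeta_t\ge\tau$, and then (9) shows that $\nu_s\ge0$.

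**5. Upper bounds.** By (10), $\pi_s\ge\nu_s^{j_s}$. If $\nu_s\ge r_s$, then
$$c_sQ_s\nu_s\ge c_s\pi_s\nu_s^{j_s+1}\ge b_s\pi_s,$$
so $\dot\nu_s\le0$. Hence $\nu_s\le r_s$ at all times.

Put $\Lambda=2^{J/2}$. The relation $t\in I_s$ implies $t\le s<t+J$. The conservation law and (8) therefore give $|z_t|^2\le2^Jr_t^2$. Thus
$$|z_t|\le\Lambda r_s\quad\text{and}\quad r_t\ge r_s/\Lambda\qquad\text{for }t\in I_s.\tag{11}$$
In particular, $|\theta|^2\le CM$. The flow exists for all time and stays in the ball $|\theta|\le M-1$.

**6. The stages switch on in order.** Put $\kappa=\frac12(2\Lambda)^{-J}$. Say that stage $s$ is *on* when $\nu_s\ge\kappa r_s$. By (8), we may assume that $q\tau^2\le\kappa^2r_t^2$ for every $t$.

Suppose that, from some time onward, all stages before $s$ are on. Consider any later moment with $\nu_s\le\kappa r_s$. For $t\in I_s\setminus\{s\}$ we have $\zeta_t\ge\nu_t\ge\kappa r_t$. Hence (10) and (11) give
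$$|z_t|^2\le2\zeta_t^2\le2\Lambda r_s\,\zeta_t.$$
Since $\nu_s\le\zeta_s$, we also have
$$\nu_s|z_s|^2\le\zeta_s(\nu_s\zeta_s+q\tau^2)\le2\kappa\Lambda r_s^2\,\zeta_s.$$
Multiplying these inequalities yields
$$c_sQ_s\nu_s\le\kappa(2\Lambda)^{j_s}c_sr_s^{j_s+1}\pi_s\le\tfrac12b_s\pi_s.$$
It follows from (8)–(11) that
$$\dot\nu_s\ge\tfrac12c_sb_s\pi_s\ge\tfrac12\Big(\frac\kappa\Lambda\Big)^{j_s-1}\frac{b_s^2}{r_s^2}\,\zeta_s\ge\frac c{M\bar T}\sqrt{\tau^2+\nu_s^2}.$$

So $\operatorname{arsinh}(\nu_s/\tau)$ grows at rate at least $c/(M\bar T)$ until stage $s$ is on. This takes time at most $CnM\bar T$. The stage then stays on, because $\dot\nu_s>0$ at the threshold. By induction, all stages are on from time $t_*=CnM^2\bar T$ onward.

**7. The error.** Since $\int_0^\infty|\dot\theta|^2\le1/2$, there is a time in $[t_*,t_*+M^2]$ at which $\sum_s\dot\nu_s^2\le M^{-2}$. We estimate the squared error in each $U_s$ at that time.

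For $s\le S$, Step 5 gives $\|h_s\|^2\le\Lambda^{2J}b_s^2\le C/M$. The projection of $e$ onto $U_s$ has squared norm $1/M$. These spaces therefore contribute at most $CS/M\le C/n$ in total.

For $s>S$ we have $r_s=1$ and $c_s=b_s=M^{-1/2}$. Since all stages are on, $\pi_s\ge(\kappa/\Lambda)^J$. By (8)–(11), $0\le Q_s-\pi_s^2\le C2^{-n}$. Equation (9) can be written as
$$\pi_s(1-\pi_s\nu_s)=M\dot\nu_s+(Q_s-\pi_s^2)\nu_s.$$
The squared error in $U_s$ is therefore
$$\frac{(1-\pi_s\nu_s)^2+(Q_s-\pi_s^2)\nu_s^2}M\le CM\dot\nu_s^2+\frac{C2^{-n}}M.$$
Summing over all stages gives $\|h-e\|^2\le C/n$. This bound persists, since the loss does not increase.

**8. Rescaling.** Making the model $1$-regular multiplies time by $B_0^2$. By (7),
$$B_0^2\,(t_*+M^2)\le\mathcal T(N,P)(\log N)^C.$$
For Problem 1, take $P=\lfloor K^{\min(p,d)}\rfloor$. Then $\mathcal T(N,P)=O(K^{\alpha^*(p)})$. ∎

## Appendix F. Proof of Theorem 4

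(i) Put $g_k=|\langle A_1,e_k\rangle|$. Bessel's inequality gives $\sum_kg_k^2\le1$, and Taylor's theorem gives $G_k(\theta)\le g_k|\theta|+|\theta|^2$. If $g_k=0$, the flow is stationary and $T_k=\infty$.

Otherwise, let $g_k\le r\le1/8$. By (4), at least time $1/6$ passes between the first visits to radii $r$ and $2r$. The trajectory must reach radius $1/4$ before learning the target. Summing over dyadic radii gives $6T_k\ge\log_2(1/g_k)-3$. Thus $2^{-12T_k}\le64g_k^2$, and we sum over $k$.

(ii) We have $|\nabla_\theta h|\le\sqrt2|\theta|$, $|\nabla_\theta^2h|_{\rm op}\le\sqrt2$ and $|\theta_0|\le1$. So the model is $\frac14$-regular.

For the target $e_k$, only $z=z_k$ and $v=v_k$ move, and
$$\frac d{dt}(z\pm v)=\pm(1-zv)(z\pm v).$$
Until $zv$ reaches $1/2$,
$$\sigma_k^2e^t\le(z+v)^2=(z-v)^2+4zv\le3.$$
This proves the bound on $T_k$.

Now use the loss $\frac12\sum_{i=1}^n(h(x_i)-y_i)^2$. For $\lambda\in\mathbb R^n$, define
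$$\omega_k(\lambda)=\sum_i\lambda_ie_k(x_i),\qquad\Psi(\lambda)=\tfrac14\sum_k\sigma_k^2\cosh(2\omega_k(\lambda)).$$
Substitution shows that the gradient flow is
$$z_k=\sigma_k\cosh\omega_k,\qquad v_k=\sigma_k\sinh\omega_k,\qquad\dot\lambda=y-\nabla\Psi(\lambda),\qquad\lambda(0)=0.$$
Here $\nabla\Psi(\lambda)$ is the vector of outputs at the data points.

The Hessian of $\Psi$ dominates the matrix $\big(\sum_k\sigma_k^2e_k(x_i)e_k(x_j)\big)_{ij}$. That matrix is positive definite, because trigonometric polynomials interpolate arbitrary values at distinct points. Hence $\lambda(t)$ converges to the unique solution $\lambda^*$ of $\nabla\Psi(\lambda^*)=y$. The coefficients $\frac12\sigma_k^2\sinh(2\omega_k)$ converge and are $O(\sigma_k^2)$ uniformly in time. Since $\sum_k\sigma_k^2<\infty$, the output converges uniformly. ∎

## Appendix G. Proof of Proposition 2

1\. For the lower bound, use Step 1 of Appendix D with $j=m-1$. The Taylor remainder has norm at most $r^m$, so $G_k\le\frac12\|\Pi e_k\|^2+r^m$ on $|\theta|\le r$. Put $E=P^{m-1}/N$ and $r=\frac14E^{1/m}$. Lemma 1 bounds the average of $1/T_k$ by $r^{-2}(E+r^m)\le17E^{1-2/m}$.

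2\. For the construction, enlarge the family by a factor of at most two, so that $N=2^n$. Index it by $a\in\mathbb F_2^n$, and put $P=8n$. Choose distinct $\omega_1,\dots,\omega_P\in\mathbb F_2^n$ with
$$\Big|\sum_t(-1)^{\omega_t\cdot a}\Big|\le P/2\qquad\text{for all }a\ne0.$$
A random choice works for large $n$, by Hoeffding's inequality. Define
$$y_a=\varepsilon_aP^{-1/2}\big((-1)^{\omega_t\cdot a}\big)_{t\le P},\qquad g_t=N^{-1/2}\sum_a\varepsilon_a(-1)^{\omega_t\cdot a}e_a.$$
The $g_t$ are orthonormal, and the unit vectors $y_a$ make angles of at least $60^\circ$ with one another. Hoeffding's inequality and the grid from Lemma 3 give signs $\varepsilon_a$ for which $\sup_x|g_t|\le C\sqrt n$ for all $t$.

3\. Let $\chi$ be smooth, equal to $1$ near $1$, and zero below $0.9$. Put $b=\sqrt{P/N}$, $r_0=b^{2/m}$ and $\eta=b/(4r_0)\le1/4$. Starting from $\theta_0=0$, use
$$h=\eta\sum_t\theta_tg_t+|\theta|^m\sum_a\chi\Big(\frac{y_a\cdot\theta}{|\theta|}\Big)e_a.$$
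The terms of the second sum are supported in cones that meet only at $0$. Each is homogeneous of degree $m$, and for $i\le m$ its $i$-th derivative is at most $C_m|\theta|^{m-i}$ away from $0$. So the model becomes regular of order $m$ after a rescaling that multiplies time by $O(n^2)$.

4\. For the target $e_a$, the loss near the ray through $y_a$ equals
$$\tfrac12\eta^2|\theta|^2+\tfrac12(1-|\theta|^m)^2-\eta b\,(1-|\theta|^m)\,y_a\cdot\theta.$$
The gradient is locally Lipschitz and tangent to the ray, so $\theta(t)=r(t)y_a$. We have $\eta b=r_0^{m-1}/4$ and $\eta^2=r_0^{m-2}/16$. Also $r_0^{m-2}r\le r_0^{m-1}+r^{m-1}$. Thus, while $r^m\le1/2$,
$$\dot r=(1-r^m)(\eta b+mr^{m-1})-\eta^2r-m\eta b\,r^m\ge\frac{r_0^{m-1}+r^{m-1}}{16}.$$
Hence $r^m$ reaches $1/2$ within time $16r_0^{2-m}(1+\ln(1/r_0))\le CnN^{1-2/m}$. The squared error is then at most $1/16+1/4<1/2$. ∎

## Appendix H. Proof of Proposition 3

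Again assume that $N=2^n$, and index the targets by $a\in\{\pm1\}^n$. Choose $n$ further Fourier modes $g_1,\dots,g_n$. Starting from $\varphi=0$ and $v=0$, use
$$h=\sum_{i=1}^n\cos(\varphi_i)\,g_i+\frac vn\sum_a\prod_{i=1}^n\frac{1+a_i\sin\varphi_i}2\;e_a.$$
On the complex unit ball, $|\cos\varphi_i-1|\le|\varphi_i|^2$ and
$$\sum_a\prod_i\frac{|1+a_i\sin\varphi_i|}2\le\prod_i(1+|\sin\varphi_i|^2)^{1/2}\le e^2.$$
By the first paragraph of Appendix B, the model is regular with an absolute radius.

Fix the target $e_a$. By symmetry, $z=a_i\sin\varphi_i$ does not depend on $i$. Put $V=v/n$, $A=(1+z)/2$ and $B=(1+z^2)/2$. The squared error is
$$n(1-z^2)+V^2B^n-2VA^n+1,$$
and the flow is
$$\dot V=n^{-2}(A^n-VB^n),\qquad\dot z=(1-z^2)\Big(z+\frac V2A^{n-1}-\frac{V^2z}2B^{n-1}\Big).$$

On the square $0\le z,V\le1$ we have $1/2\le B\le A\le1$ and $\dot V\le n^{-2}$. On the same square,
$$\dot V\ge n^{-2}A^n(1-V),\qquad\dot z\ge(1-z)\big(z+2^{-n}V(1-z)\big).$$
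The solution therefore stays in the square until time $n^2$, and both coordinates are non-decreasing.

For $t\ge1$, the first inequality gives $V\ge2^{-n-1}n^{-2}$. The second then shows that $y=z/(1-z)$ satisfies $\dot y\ge y+4^{-n}/(2n^2)$. For large $n$, it follows that $1-z\le n^{-2}$ and $A^n\ge1-1/n$ on $[2n,n^2]$. Using the first inequality again gives $1-V(n^2)\le1/2$. At time $n^2$, the squared error is at most $(1-V)^2+4/n<1/2$. ∎
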